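\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{\textbf{Simultaneous lossless temporal aggregation of linear processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A temporal aggregate is lossless when its own past forecasts it as well as the past of the disaggregated series does. We ask at which aggregation periods one and the same process can have lossless aggregates. We prove that a regular stationary vector process has one at every large period if and only if it is VARMA. Any other process has, for arbitrarily large $x$, at most $x^{(\log 2+o(1))/\log\log x}$ such periods below $x$, and the constant $\log 2$ is optimal. For univariate stock aggregation, losslessness at periods $K_1<K_2<\cdots$ forces the ARMA property exactly when $K_{j+1}-\lcm(K_1,\dots,K_j)$ is bounded above, and only three one-parameter families of models are lossless at all periods.
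\end{abstract}

\section{Introduction}

A forecaster who replaces a time series by its temporal aggregates discards information and usually pays for it with a larger mean square forecasting error~\cite{AW,Tiao}. In exceptional cases nothing is lost, and we then call the aggregate {\bfi lossless}. For a given aggregation period and given weights, these cases were characterized by L\"utkepohl~\cite{L86,L87} through a factorization of the moving average representation; see Kohn~\cite{Kohn} for contemporaneous aggregates. Recent comparisons between aggregated and disaggregated forecasts can be found in~\cite{NF,LS}.

Lossless aggregates are central to the hybrid scheme of Grigoryeva and Ortega~\cite{GO12,GO14}, which estimates a model at high frequency and forecasts with the aggregated model and data. Estimation errors vanish as the sample grows, whereas the loss of information persists. For a fixed model and horizon, the hybrid scheme can therefore beat the disaggregated predictor in large samples only if the aggregate is lossless. Since the horizon is the aggregation period, a comparison across horizons leads to one factorization for each period. In~\cite[Section 5]{GO12} this system is set aside as not being simultaneously solvable, although seasonal processes are observed there to satisfy it at the divisors of their period.

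We study the question that this leaves behind: {\it at which periods can a single process be aggregated without loss?} The answer is governed by the least common multiples $N_j$ of the first $j$ periods $K_1<\dots<K_j$.

Our first contribution concerns vector processes and weights that may be chosen freely for each period. No parametric form is assumed.
\begin{itemize}
\item If $N_j/K_{j+1}\to\infty$, then a process with lossless aggregates at all the periods $K_j$ is VARMA. When aggregates with bounded overlap are admitted, this condition on the periods is also necessary (Theorem~\ref{main}).
\item Either all large periods admit a lossless aggregate, or those that do are, infinitely often, as scarce as the divisors of a single integer. We find the optimal constant in this dichotomy (Theorem~\ref{count}).
\item We list the univariate processes whose lossless aggregates can be chosen to be different from white noise (Theorem~\ref{predictable}).
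\end{itemize}
Our second contribution is the solution of the system that appears in~\cite{GO12}.
\begin{itemize}
\item For stock aggregation we find all the solutions for two periods (Theorem~\ref{two}) and for the horizons $1,\dots,h$ (Corollary~\ref{horizons}). We also determine exactly which infinite sets of periods force the ARMA property (Theorem~\ref{exact}).
\item Flow aggregation reduces to the stock case (Proposition~\ref{flow}).
\end{itemize}

The closest precedents that we know of come from number theory. Stock aggregation is lossless at all the powers of $b$ exactly when the moving average coefficients form a $b$-multiplicative sequence, and Uchida~\cite{Uchida} showed that sequences with this property for two multiplicatively independent bases are essentially geometric. This is the univariate stock problem for one particular type of set of periods. The lacunary products in our counterexamples are modeled on the number systems of de Bruijn~\cite{dB}. Theorem~\ref{two} is a multiplicative relative of the periodicity theorem of Fine and Wilf~\cite{FW}. It can be read as a statement on vectors with two Kronecker factorizations, a phenomenon studied algorithmically for binary matrices in~\cite{VN}.

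Theorem~\ref{main} resembles the rationality theorems for solutions of $q$-difference equations~\cite{BB,DV}. Those start from equations in which $q$ is not a root of unity, whereas here only roots of unity are available. One step of our proof adapts the majority argument used for self-correction~\cite{BLR} and for almost invariant sets~\cite{BPP}. We are not aware of an earlier characterization of VARMA processes by the efficiency of their aggregates.

\section{Lossless temporal aggregation of linear processes}

In this section we fix the notation and recall the criterion for a single period.

\subsection{Linear processes and their aggregates}

Throughout the paper, $X$ is a {\bfi regular} process with values in $\mathbb R^d$: it has mean zero, it is second order stationary and purely nondeterministic, and its innovations $\varepsilon$ have a nonsingular covariance matrix. With $L$ the backward shift, its Wold representation is
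\[
X=\Psi(L)\varepsilon,\qquad \Psi(z)=\sum_{n\ge0}\psi_nz^n,\qquad \psi_0=I .
\]
We say that $X$ is {\bfi VARMA} (ARMA if $d=1$) when $\Psi$ is rational. Moving average roots on the unit circle are allowed.

We use the following form of the Szeg\H o formula~\cite{WM}. Let $u$ be a $d$-dimensional white noise with nonsingular covariance, and let $A$ be a $d\times d$ power series with square summable coefficients and $A(0)=I$. Then $u$ is the innovation process of $A(L)u$ if and only if $\det A$, which belongs to the Hardy class $H^{2/d}$, is outer. In particular, $\det\Psi$ is outer.

\begin{definition}
Let $K\ge1$ be an integer and $W$ a nonzero real scalar polynomial. The {\bfi temporal aggregate} with period $K$ and weights $W$ is the process $Y_m:=(W(L)X)_{mK}$. It is {\bfi lossless} if the best linear forecasts of $Y_1$ based on $\{Y_m\}_{m\le0}$ and on $\{X_t\}_{t\le0}$ coincide. For $c\ge1$, we denote by $\mathcal L_c(X)$ the set of periods $K$ for which there is a lossless aggregate with $\deg W<cK$.
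\end{definition}

Equivalently, the two forecasts have the same mean square error, which is called the characteristic error in~\cite{GO12}. The aggregates of that paper are those with $c=1$. They include {\bfi stock aggregation}, $W=1$, and {\bfi flow aggregation}, $W=1+z+\dots+z^{K-1}$. Larger values of $c$ allow overlapping windows, such as the triangular weights used for growth rates~\cite{MM}.

\subsection{On L\"utkepohl's condition}

The next statement is L\"utkepohl's criterion~\cite{L87}; see also~\cite[Theorem 5.1]{GO12}. We prove it in the appendix in the generality that we need.

\begin{proposition}\label{criterion}
If the aggregate with period $K$ and weights $W$ is lossless, then
\begin{equation}\label{fact}
W(z)\Psi(z)=A(z^K)B(z),\qquad A(0)=I,\qquad \deg B<K,
\end{equation}
for a matrix power series $A$ and a matrix polynomial $B$. Conversely, suppose that \eqref{fact} holds and that either $\deg W<K$ or $\det A$ is outer. Then the aggregate is lossless and $A$ gives its Wold representation.
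\end{proposition}

Notice that \eqref{fact} implies $\det B\not\equiv0$.

\section{Simultaneous lossless aggregation with arbitrary weights}

\subsection{A characterization of VARMA processes}

The following theorem is our main result. It assumes no relation between the weights used at different periods. All proofs are given in the appendices.

\begin{theorem}\label{main}
Let $c\ge1$, let $K_1<K_2<\cdots$ be positive integers, and set $N_j:=\lcm(K_1,\dots,K_j)$.
\begin{description}
\item[(i)] If $K_j\in\mathcal L_c(X)$ for all $j$ and $\liminf_j N_j/K_{j+1}>6(c+d)$, then $X$ is VARMA.
\item[(ii)] If $\sup_j(cK_{j+1}-N_j)=\infty$, then there is a univariate process $X$ that is not ARMA and has $K_j\in\mathcal L_c(X)$ for all $j$. Both $\Psi$ and $1/\Psi$ can be taken with absolutely summable coefficients.
\item[(iii)] If $X$ is VARMA, then $\mathcal L_1(X)$ contains every sufficiently large integer.
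\end{description}
In particular, $X$ is VARMA if and only if $\mathcal L_1(X)$ contains all large integers. Moreover, the periods $K_j$ force the VARMA property for every $c$ and $d$ if and only if $N_j/K_{j+1}\to\infty$.
\end{theorem}

\begin{example}
\normalfont
Part {\bf (i)} applies to the primes and to the squares. When $c=d=1$, it also applies to the powers of $2$ together with the single period $25$, since then $N_j/K_{j+1}=12.5$ for large $j$. The powers of $2$ alone fall under part {\bf (ii)}. \quad$\blacksquare$
\end{example}

The theorem implies a wide gap in the possible sizes of $\mathcal L_c(X)$.

\begin{theorem}\label{count}
Let $c\ge1$ and let $\nu(x)$ be the number of elements of $\mathcal L_c(X)$ in $[1,x]$. If $X$ is VARMA, then $\nu(x)=x+O(1)$. Otherwise,
\begin{equation}\label{wigert}
\liminf_{x\to\infty}\ \frac{\log\nu(x)\,\log\log x}{\log x}\le\log 2 .
\end{equation}
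There is a univariate process that is not ARMA and attains equality in \eqref{wigert}, even if only stock aggregates are counted.
\end{theorem}

Thus a process with at least $x^{\eta}$ lossless periods below $x$, for some $\eta>0$ and all large $x$, has a lossless aggregate at all but finitely many periods.

\begin{example}
\normalfont
It is essential that all the components share the same weights. Let $n_1=1$, $n_{i+1}=n_i+n_i!$, and let $\varepsilon$ be a bivariate white noise with identity covariance. Set
\[
X_{1,t}=\varepsilon_{1,t}+\sum_{i\ge1}2^{-i}\varepsilon_{2,t-n_i},\qquad X_{2,t}=\varepsilon_{2,t}.
\]
This is a Wold representation because $\det\Psi=1$. It is not rational, since $\sum 2^{-i}z^{n_i}$ has unbounded gaps. Given any $K$, all the $n_i\ge K$ have the same residue $r\in\{0,\dots,K-1\}$ modulo $K$. Consider the staggered sample $Y_m=(X_{1,mK},X_{2,mK-r})$. The forecast of $Y_1$ based on $\{X_t\}_{t\le0}$ is $(\sum_{n_i\ge K}2^{-i}X_{2,K-n_i},\,0)$, which involves only $\{Y_m\}_{m\le0}$. This process is hence not VARMA, and yet it has a lossless staggered sample at every period. \quad$\blacksquare$
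\end{example}

\subsection{Predictable lossless aggregates}

The aggregates used to prove Theorem~\ref{main}{\bf (iii)} are white noise. If we require something to forecast, only three types of univariate models remain.

\begin{theorem}\label{predictable}
Let $d=1$. Suppose that for every large prime $K$ there is a lossless aggregate with $\deg W<K$ that is not white noise. Then $\Psi$ has one of the following forms, where $\Phi,\Theta$ are polynomials and $a,b$ are real and nonzero:
\begin{description}
\item[(i)] $\Psi=1/\Phi$, with $\Phi(1/a)=0$;
\item[(ii)] $\Psi=\Theta$, with $\Theta(1/b)=0$;
\item[(iii)] $\Psi=(1-bz)/(1-az)$, with $a\ne b$.
\end{description}
Conversely, take $W=\Phi/(1-az)$ in case {\bf (i)} and $W=\sum_{i=0}^{K-1}b^iz^i$ in the other two cases. The aggregate is then lossless for every $K$ at least as large as the degree of $\Psi$. It is not white noise, except in case {\bf (iii)} with $b=-a$ and $K$ even.
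\end{theorem}

\section{Stock and flow aggregation. Examples.}

In this section $d=1$. For any real formal power series $\Psi$ with $\psi_0=1$, let $\mathcal S(\Psi)$ be the set of $K\ge1$ such that $\Psi(z)=A(z^K)B(z)$ with $A(0)=1$ and $\deg B<K$. The polynomial $B$ is then the truncation of $\Psi$, so that $K\in\mathcal S(\Psi)$ means
\begin{equation}\label{mult}
\psi_{jK+r}=\psi_{jK}\psi_r\qquad\text{for all } j\ge0,\ 0\le r<K .
\end{equation}
By Proposition~\ref{criterion}, when $\Psi$ is a Wold representation, $\mathcal S(\Psi)$ is the set of periods at which stock aggregation is lossless.

\subsection{Stock aggregation}

When $K$ divides $M$, imposing both periods merely nests one factorization inside the other. In all other cases, the coefficients must either vanish on a whole interval or be geometric.

\begin{theorem}[Two periods]\label{two}
Let $K<M$ with $K\nmid M$, and set $g:=\gcd(K,M)$ and $N:=\lcm(K,M)$. Then $K,M\in\mathcal S(\Psi)$ if and only if $\Psi(z)=G(z)A(z^N)$, where $A$ is a power series with $A(0)=1$ and either
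\begin{description}
\item[(a)] $G$ is a polynomial with $\deg G<M$ and $K\in\mathcal S(G)$, or
\item[(b)] $G(z)=E(z)/(1-\phi z^g)$, where $\phi\ne0$ and $E$ is a polynomial with $\deg E<g$.
\end{description}
Moreover, $\mathcal S(\Psi)$ is always closed under least common multiples.
\end{theorem}

\begin{corollary}[Consecutive horizons]\label{horizons}
Let $h\ge3$ and $N:=\lcm(1,\dots,h)$. Then $\{1,\dots,h\}\subset\mathcal S(\Psi)$ if and only if $\Psi(z)=G(z)A(z^N)$, where $A(0)=1$ and $G$ is one of
\begin{equation}\label{three}
\frac1{1-\phi z},\qquad 1+\theta z,\qquad 1+\theta z^2\qquad(\phi,\theta\in\mathbb R).
\end{equation}
If in addition $\Psi$ comes from an ARMA$(p,q)$ model with $\max\{p,q\}<N-2$, then $\Psi=G$. The series \eqref{three} are the only ones for which $\mathcal S(\Psi)$ contains every positive integer.
\end{corollary}

For instance, an ARMA model outside \eqref{three} whose hybrid and disaggregated stock predictors have equal characteristic errors at the horizons $1,\dots,10$ has $\max\{p,q\}\ge2518$.

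\begin{theorem}[Infinitely many periods]\label{exact}
Let $K_1<K_2<\cdots$ be positive integers and $N_j:=\lcm(K_1,\dots,K_j)$. The following statements are equivalent:
\begin{description}
\item[(i)] Every regular univariate process whose stock aggregates are lossless at all the periods $K_j$ is ARMA.
\item[(ii)] $\sup_j\,(K_{j+1}-N_j)<\infty$.
\end{description}
When they hold, every formal series $\Psi$ with all $K_j\in\mathcal S(\Psi)$ is a polynomial or has the form $E(z)/(1-\phi z^g)$ with $\deg E<g$.
\end{theorem}

\begin{example}
\normalfont
The Fermat numbers $3,5,17,257,\dots$ satisfy $K_{j+1}=N_j+2$ and hence force the ARMA property. So do the powers of $2$ together with the period $3$. A sequence with $K_{j+1}=N_j+j$ does not. \quad$\blacksquare$
\end{example}

\begin{example}
\normalfont
The ARMA$(3,11)$ model in~\cite[Section 5.1]{GO12} is a small perturbation of $\Psi=(1-0.9z+0.8z^2)(1-0.7z^6)$. By \eqref{mult}, $\mathcal S(\Psi)=\{1,3,6\}\cup\{K\ge9\}$. Its elements between $2$ and $10$ are $3,6,9,10$, which are the horizons at which the hybrid predictor is reported there to win. \quad$\blacksquare$
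\end{example}

\begin{remark}
\normalfont
Corollary~\ref{horizons} also constrains approximate solutions. Let $\sigma^2$ be the variance of $\varepsilon$, let $\sigma^2\lambda_K$ be the difference between the two characteristic errors at period $K$, and let $\|\cdot\|$ be the $\ell^2$ norm of the coefficients. The innovation of the stock aggregate is $((B+\Delta)(L)\varepsilon)_{mK}$, where $B=\sum_{r<K}\psi_rz^r$ and $\|\Delta\|^2=\lambda_K$. Its variance is at least $\sigma^2$, so the Wold representation of the aggregate gives $\Psi=A(z^K)(B+\Delta)$ with $\|A\|\le\|\Psi\|$. Each coefficient of $A(z^K)\Delta$ is at most $\|\Psi\|\sqrt{\lambda_K}$ in absolute value, whence
\[
|\psi_{jK+r}-\psi_{jK}\psi_r|\le2\|\Psi\|^2\sqrt{\lambda_K},\qquad 0\le r<K.
\]
If $\|\Psi\|$ stays bounded and $\lambda_2,\dots,\lambda_h\to0$, every coefficientwise limit therefore satisfies \eqref{mult} for $K\le h$. By compactness, the first $\lcm(1,\dots,h)$ coefficients approach those of the families \eqref{three}. \quad$\blacksquare$
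\end{remark}

\subsection{Flow aggregation}

The following elementary observation transfers these results to flows. It also shows that, for causal and invertible processes, the seasonal solutions mentioned in~\cite{GO12} are the only ones.

\begin{proposition}\label{flow}
Flow aggregation with period $K$ is lossless if and only if $K\in\mathcal S(\Psi/(1-z))$. If $\sum_n\psi_n$ converges to a nonzero limit, this happens if and only if $\Psi$ is a power series in $z^K$.
\end{proposition}

\section{Conclusions}

For one period, L\"utkepohl's condition leaves a whole power series free. We have shown that infinitely many periods leave only VARMA processes, provided that their least common multiples grow faster than the periods themselves. The criterion on the periods is exact for univariate stock aggregation and for the class of all aggregates with bounded overlap, and the counting bound is sharp for all $c$ and $d$.

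We have not determined the best constant in Theorem~\ref{main}{\bf (i)} for fixed $c$ and $d$. By part {\bf (ii)}, no constant smaller than $c$ can apply to a sequence whose ratio $N_j/K_{j+1}$ has lower limit below $c$, and our proof gives $6(c+d)$.

\section{Appendices}

We write $\mu_n$ for the group of complex $n$th roots of unity, so that $\mu_K\mu_M=\mu_{\lcm(K,M)}$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. A rational function that is invariant under $z\mapsto\zeta z$ for all $\zeta\in\mu_n$ is a rational function of $z^n$, and hence it is constant if its degree is less than $n$.

\subsection{Proof of Proposition~\ref{criterion}}

Let $B$ be the part of $W\Psi$ of degree less than $K$, which is the only possible $B$ in \eqref{fact}. The error in forecasting $Y_m$ from $\{X_t\}_{t\le(m-1)K}$ is $u_m:=(B(L)\varepsilon)_{mK}$. Thus the aggregate is lossless if and only if $u$ is the innovation process of $Y$. In that case, since $Y$ is purely nondeterministic, $Y_m=\sum_{j\ge0}a_ju_{m-j}$ with $a_0=I$. Comparing the coefficients of $\varepsilon$ gives \eqref{fact}.

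Conversely, assume \eqref{fact}. The $u_m$ involve disjoint blocks of innovations and so form a white noise, whose covariance is nonsingular because $\det B\not\equiv0$. We have $Y_m=\sum_ja_ju_{m-j}$, and the coefficients $a_j$ of $A$ are therefore square summable. If $\det A$ is outer, then $u$ is the innovation process of $Y$.

It remains to show that $\det A$ is outer when $\deg W<K$. Let $J$ be its inner factor. Since
\[
\det A(z^K)\,\det B(z)=W(z)^d\det\Psi(z),
\]
the inner function $J(z^K)$ divides the inner factor of $W^d$, which is a finite Blaschke product with fewer than $K$ distinct zeros. As $J(0)\ne0$, a zero of $J$ would give $K$ distinct zeros of $J(z^K)$. Hence $J$ is constant. \quad$\blacksquare$

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{thin}
Given $K_1<K_2<\cdots$, delete every $K_j$ with $j\ge2$ that divides $N_{j-1}$. The remaining sequence is infinite and satisfies $K_{j+1}\nmid N_j$ and $N_{j+1}\ge2N_j$. Its pairs $(N_j,K_{j+1})$ form a subsequence of the original pairs.
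\end{lemma}

\noindent{\bf Proof.} The deleted terms are those that do not change the least common multiple, and the latter tends to infinity. \quad$\blacksquare$

\begin{lemma}\label{lacunary}
Let $n_1,n_2,\dots$ be positive integers with $n_i\mid n_{i+1}$ and $n_{i+1}\ge3n_i$, and set $Q(z):=\prod_{i\ge1}(1+2^{-i}z^{n_i})$.
\begin{description}
\item[(i)] The series $Q$ and $1/Q$ have absolutely summable coefficients, are outer, and are not rational.
\item[(ii)] If $\sup_j(cK_{j+1}-N_j)=\infty$, the $n_i$ can be chosen so that, for every $j$, $Q(z)=V_j(z)Q_j(z^{K_j})$ with $V_j$ a polynomial, $\deg V_j<cK_j$, $Q_j(0)=1$, and $Q_j$, $1/Q_j$ outer.
\end{description}
\end{lemma}

\noindent{\bf Proof.} {\bf (i)} The $\ell^1$ norms of the coefficients of $Q$ and $1/Q$ are at most $\prod(1-2^{-i})^{-1}<\infty$. Both functions are thus bounded in the disk and hence outer, and the same holds for any subproduct. The coefficients of $Q$ vanish on $[3n_i/2,\,n_{i+1})$ but not at $n_{i+1}$. These gaps are unbounded, so the coefficients satisfy no linear recurrence.

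{\bf (ii)} Choose recursively $j_1<j_2<\cdots$ such that $n_i:=N_{j_i}$ satisfies $n_i\ge3n_{i-1}$ and $n_1+\dots+n_i<cK_{j_i+1}$. Given $j$, the factors with $j_i\ge j$ are series in $z^{K_j}$. The product $V_j$ of the other factors has degree less than $cK_j$. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{main}}

For {\bf (iii)}, let $W$ be a real common denominator of the entries of $\Psi$. Then \eqref{fact} holds with $A=I$ and $B=W\Psi$ for all large $K$. For {\bf (ii)}, take $\Psi=1/Q$ with $Q$ as in Lemma~\ref{lacunary}{\bf (ii)}, and apply Proposition~\ref{criterion} with $W=V_j$, $A=1/Q_j$, and $B=1$.

We now prove {\bf (i)}. By Lemma~\ref{thin} we may assume that $N_{j+1}\ge2N_j$. Fix $\delta<1/(6(c+d))$ such that $K_{j+1}\le\delta N_j$ for large $j$. Summing a geometric series shows that $s_j:=K_1+\dots+K_j$ satisfies
\begin{equation}\label{sums}
s_j\le\delta N_j+O(1),\qquad s_{j+1}\le2\delta N_j+O(1).
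\end{equation}
By Proposition~\ref{criterion},
\begin{equation}\label{factj}
W_j(z)\Psi(z)=A_j(z^{K_j})B_j(z),\qquad \deg W_j<cK_j,\quad\deg B_j<K_j,\quad \det B_j\not\equiv0 .
\end{equation}
Let $\Gamma:=\bigcup_j\mu_{N_j}$. We will find a rational matrix $R$ such that $F:=\Psi R$ changes only by polynomial factors under the rotations in $\Gamma$, and then show that $F^{-1}$ is a polynomial.

\medskip
\noindent{\bf Step 1: the local structure of $\Psi$ is almost invariant.}
Since $\Psi$ need not extend beyond the unit disk, we describe its zeros and poles algebraically. Let $\mathbb C((z))$ be the field of formal Laurent series, $(\tau_\zeta f)(z):=f(\zeta z)$, and
\[
\mathcal V:=\Psi\,\mathbb C(z)^d\subset\mathbb C((z))^d .
\]
By \eqref{factj}, $\mathcal V=A_j(z^{K_j})\,\mathbb C(z)^d$ for every $j$. Hence $\tau_\zeta\mathcal V=\mathcal V$ for all $\zeta\in\Gamma$.

For $a\in\mathbb C$, let $\mathcal O_a$ be the ring of rational functions without a pole at $a$. A {\bfi lattice} at $a$ is the $\mathcal O_a$-span of a $\mathbb C(z)$-basis of $\mathcal V$. For $\zeta\in\Gamma$, the map $\tau_\zeta$ sends lattices at $\zeta a$ to lattices at $a$. A {\bfi family} $\Omega$ is a choice of a lattice $\Omega_a$ at each $a\ne0$. The group $\Gamma$ acts on families by $(\zeta\Omega)_a:=\tau_\zeta\Omega_{\zeta a}$, and this action preserves the distance
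\[
\rho(\Omega,\Omega'):=\#\{a\ne0:\Omega_a\ne\Omega'_a\}.
\]

Set $\Lambda_a:=\Psi\,\mathcal O_a^d$. The family $a\mapsto A_j(z^{K_j})\mathcal O_a^d$ is fixed by $\mu_{K_j}$. By \eqref{factj} it agrees with $\Lambda$ outside the zeros of $W_j\det B_j$, of which there are at most $(c+d)K_j$. Therefore $\rho(\Lambda,\zeta\Lambda)\le2(c+d)K_j$ for $\zeta\in\mu_{K_j}$. Since $\mu_{N_j}=\mu_{K_1}\cdots\mu_{K_j}$, the triangle inequality gives
\begin{equation}\label{move}
\rho(\Lambda,\zeta\Lambda)\le2(c+d)s_j\qquad\text{for all }\zeta\in\mu_{N_j}.
\end{equation}

\medskip
\noindent{\bf Step 2: finitely many corrections make it invariant.}
Fix $j$. Each orbit $O$ of $\mu_{N_j}$ in $\mathbb C\setminus\{0\}$ has $N_j$ points. Call $a$ and $\zeta a$ in $O$ equivalent if $\tau_\zeta\Lambda_{\zeta a}=\Lambda_a$; this is an equivalence relation. Choose a point $b$ in a largest class, and let $e_O$ be the number of points of $O$ outside that class. For $a\in O$ define $\Omega^j_a:=\tau_{b/a}\Lambda_b$.

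The resulting family $\Omega^j$ is fixed by $\mu_{N_j}$ and differs from $\Lambda$ at exactly $e_O$ points of $O$. Every point of $O$ is inequivalent to at least $e_O$ points of $O$. Counting inequivalent ordered pairs and using \eqref{move}, we obtain
\[
\rho(\Lambda,\Omega^j)=\sum_Oe_O\le\frac1{N_j}\sum_{\zeta\in\mu_{N_j}}\rho(\Lambda,\zeta\Lambda)\le2(c+d)s_j .
\]
By \eqref{sums}, for large $j$,
\[
\rho(\Omega^j,\Omega^{j+1})\le2(c+d)(s_j+s_{j+1})\le6(c+d)\delta N_j+O(1)<N_j .
\]
Both families are fixed by $\mu_{N_j}$, so the set where they differ is a union of orbits of size $N_j$. It must therefore be empty. Hence $\Omega^j$ equals one family $\Omega$ for all large $j$. This family is fixed by $\Gamma$ and differs from $\Lambda$ at finitely many points.

\medskip
\noindent{\bf Step 3: a rational matrix implements the corrections.}
Set $\Omega_0:=\Lambda_0=\Psi\,\mathcal O_0^d$. Since $\Psi(0)=I$, this equals $\mathcal V\cap\mathbb C[[z]]^d$, which is $\Gamma$-invariant. Consequently the $\mathbb C[z]$-module $\mathcal M:=\bigcap_{a\in\mathbb C}\Omega_a$ satisfies $\tau_\zeta\mathcal M=\mathcal M$ for all $\zeta\in\Gamma$.

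Let $v$ be a sufficiently high power of $\prod(z-a)$, the product running over the points with $\Omega_a\ne\Lambda_a$. Then $v(0)\ne0$ and $v\Lambda_a\subset\Omega_a\subset v^{-1}\Lambda_a$ for every $a\in\mathbb C$. Intersecting over $a$ gives
\[
v\,\Psi\,\mathbb C[z]^d\subset\mathcal M\subset v^{-1}\Psi\,\mathbb C[z]^d .
\]
As $\mathbb C[z]$ is a principal ideal domain, $\mathcal M$ is free of rank $d$. Write $\mathcal M=F\,\mathbb C[z]^d$ with $F=\Psi R$. The inclusions show that $vR$ and $vR^{-1}$ are polynomial matrices. Thus $R(0)$ is defined and invertible, and we may normalize $F(0)=I$. By the invariance of $\mathcal M$,
\[
C_\zeta(z):=F(z)^{-1}F(\zeta z)
\]
is a polynomial matrix for every $\zeta\in\Gamma$.

\medskip
\noindent{\bf Step 4: $F^{-1}$ is a polynomial.}
For $\zeta\in\mu_{K_j}$, equation \eqref{factj} gives
\[
C_\zeta(z)=\frac{W_j(z)}{W_j(\zeta z)}\,R(z)^{-1}B_j(z)^{-1}B_j(\zeta z)R(\zeta z).
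\]
As $z\to\infty$, the scalar factor is bounded, and $B_j(z)^{-1}=O(|z|^{(d-1)K_j})$ by Cramer's rule. Hence $\deg C_\zeta\le dK_j+r$, where $r$ depends only on $R$. The identity $C_{\zeta\eta}(z)=C_\zeta(z)C_\eta(\zeta z)$, together with \eqref{sums} and $N_j\ge2^{j-1}$, shows that for large $j$ and all $\zeta\in\mu_{N_{j+1}}$,
\[
\deg C_\zeta\le ds_{j+1}+r(j+1)\le2d\delta N_j+O(j)<N_j .
\]
On the other hand, averaging $F(\zeta z)$ over $\mu_{N_{j+1}}$ retains only the powers of $z^{N_{j+1}}$, so that
\[
\frac1{N_{j+1}}\sum_{\zeta\in\mu_{N_{j+1}}}C_\zeta(z)\equiv F(z)^{-1}\pmod{z^{N_{j+1}}}.
\]
The coefficients of $F^{-1}$ with index in $[N_j,N_{j+1})$ therefore vanish for all large $j$. Thus $F^{-1}$ is a polynomial and $\Psi=FR^{-1}$ is rational. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{count}}

The VARMA case is Theorem~\ref{main}{\bf (iii)}. Suppose that $X$ is not VARMA. The set $\mathcal L_c(X)$ contains $1$, and \eqref{wigert} is obvious if it is finite. Otherwise, enumerate it as $K_1<K_2<\cdots$. By Theorem~\ref{main}{\bf (i)}, $N_j\le7(c+d)K_{j+1}$ for infinitely many $j$. For such $j$ and $x=K_{j+1}$, the number $\nu(x)-1=j$ is at most the number of divisors of an integer $N_j\le7(c+d)x$. Wigert's theorem~\cite[Theorem 317]{HW} states that $n$ has at most $n^{(\log2+o(1))/\log\log n}$ divisors, and \eqref{wigert} follows.

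For the equality, let $P_k$ be the product of the first $k$ primes. Put $k_1:=1$, $n_i:=P_{k_i}$, and $k_{i+1}:=4n_i^2$, and take $\Psi=Q$ as in Lemma~\ref{lacunary}{\bf (i)}. Since $n_1+\dots+n_i<2n_i$, every divisor $K\ge2n_i$ of $n_{i+1}$ belongs to $\mathcal S(\Psi)$. Given a large $x$, define $k$ and $i$ by $P_k\le x<P_{k+1}$ and $k_i<k\le k_{i+1}$.
\begin{itemize}
\item If $P_k\ge4n_i^2$, then half of the $2^k$ divisors of $P_k$ are at least $\sqrt{P_k}\ge2n_i$, and all of them divide $n_{i+1}$.
\item If $P_k<4n_i^2$, then every squarefree integer up to $P_k$ divides $n_{i+1}$. There are at least $P_k/2$ of these, because $\sum_pp^{-2}<1/2$. As $P_k\ge8n_i$ for $k\ge5$, at least $P_k/4\ge2^{k-1}$ of them are not smaller than $2n_i$.
\end{itemize}
In both cases $\mathcal S(\Psi)$ has at least $2^{k-1}$ elements in $[1,x]$. Finally, $k\sim\log x/\log\log x$ by the prime number theorem. \quad$\blacksquare$

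\subsection{Proof of Theorem~\ref{predictable}}

Theorem~\ref{main}{\bf (i)} applies to the large primes. Hence $\Psi=\Theta/\Phi$ with coprime real polynomials of degrees $q$ and $p$ and constant term $1$. Take a large prime $K>\max\{p,q\}$ such that distinct roots of $\Phi\Theta$ have distinct $K$th powers; this excludes only finitely many primes.

By \eqref{fact}, $A(z^K)=W\Theta/(B\Phi)$ is rational of degree less than $2K$. It is not constant, since the aggregate is not white noise. Thus $A(z)=(1-\beta z)/(1-\alpha z)$ with real $\alpha\ne\beta$, and
\[
W\cdot\Theta\,(1-\alpha z^K)=B\cdot\Phi\,(1-\beta z^K).
\]
The greatest common divisor of $\Theta\,(1-\alpha z^K)$ and $\Phi\,(1-\beta z^K)$ is $D_\alpha D_\beta$, where $D_\alpha:=\gcd(\Phi,1-\alpha z^K)$ and $D_\beta:=\gcd(\Theta,1-\beta z^K)$. By the choice of $K$, these real polynomials have degree at most one. Put $e:=\deg(D_\alpha D_\beta)$.

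The polynomial $\Phi\,(1-\beta z^K)/(D_\alpha D_\beta)$ divides $W$, so $\beta\ne0$ implies $p<e$. In the same way, $\deg B<K$ shows that $\alpha\ne0$ implies $q<e$.
\begin{itemize}
\item If $\beta=0$, then $q<\deg D_\alpha\le1$, which is case {\bf (i)}.
\item If $\alpha=0$, then $p<\deg D_\beta\le1$, which is case {\bf (ii)}.
\item If $\alpha\beta\ne0$, then $\max\{p,q\}<e\le\min\{2,p+q\}$. Hence $p=q=1$, which is case {\bf (iii)}.
\end{itemize}

For the converse, the identity $(1-az)\sum_{i<K}a^iz^i=1-a^Kz^K$ shows that the stated weights satisfy \eqref{fact} with $A$ equal to $1/(1-a^Kz)$, $1-b^Kz$, and $(1-b^Kz)/(1-a^Kz)$, respectively. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{two}}

In case {\bf (a)} it is clear that $K,M\in\mathcal S(G)$. In case {\bf (b)} every multiple $mg$ belongs to $\mathcal S(G)$, because
\[
G(z)=\frac{E(z)\sum_{i<m}\phi^iz^{ig}}{1-\phi^mz^{mg}} .
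\]
Multiplication by $A(z^N)$ preserves the periods $K$ and $M$. This proves sufficiency.

Conversely, let $K,M\in\mathcal S(\Psi)$, and let $B$ and $D$ be the parts of $\Psi$ of degree less than $K$ and $M$, respectively. Write $\Psi=\sum_{i\ge0}z^{iN}\Psi_i$ with $\deg\Psi_i<N$. By \eqref{mult}, there are polynomials $U_i$ and $V_i$ such that
\[
\Psi_i(z)=B(z)U_i(z^K)=D(z)V_i(z^M).
\]
The quotient $\Psi_i/\Psi_0$ is invariant under $\mu_K$ and $\mu_M$, hence under $\mu_N$, and has degree less than $N$. It is therefore constant. Thus $\Psi$ is the product of $\Psi_0$ and a series in $z^N$, and $N\in\mathcal S(\Psi)$. This proves the closure under least common multiples, which is trivial when one period divides the other.

If $V_0$ is constant, then {\bf (a)} holds with $G=\Psi_0$. Otherwise, let $O$ be the $\mu_N$-orbit of a root of $V_0(z^M)$; this root is nonzero since $\Psi_0(0)=1$. The orbit $O$ splits into $k:=K/g$ orbits of $\mu_M$, which we call rows. It also splits into $\ell:=M/g>k$ orbits of $\mu_K$, which we call columns. Each row meets each column in exactly one orbit of $\mu_g$.

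Mark the $r\ge1$ rows on which $V_0(z^M)$ vanishes and the $s$ columns on which $U_0(z^K)$ vanishes. Put $\bar r:=k-r$ and $\bar s:=\ell-s$. As $\deg\Psi_0<N$, some point of $O$ is not a root of $\Psi_0$, so $\bar r,\bar s\ge1$. A point in a marked row and an unmarked column is a root of $B$, and a point in an unmarked row and a marked column is a root of $D$. Since $\deg B<gk$ and $\deg D<g\ell$,
\[
r\bar s\le k-1,\qquad s\bar r\le\ell-1 .
\]
From $r+\bar s-1\le r\bar s\le r+\bar r-1$ we get $\bar s\le\bar r$, and hence $s\ge\ell-\bar r>r\ge1$. The second inequality now gives $s\bar r\le s+\bar r-1$, that is, $(s-1)(\bar r-1)\le0$. Therefore $\bar r=\bar s=1$.

It follows that $\Psi_0$ vanishes on all of $O$ except possibly on one orbit $x\mu_g$. With $\phi:=x^{-g}$ this means that
\[
\Psi_0(z)=E(z)\,\frac{1-\phi^{N/g}z^N}{1-\phi z^g},\qquad\deg E<g .
\]
Comparing coefficients shows that $\phi=\psi_g$ and that $E$ is real. Absorbing $1-\phi^{N/g}z^N$ into the series in $z^N$ gives {\bf (b)}. \quad$\blacksquare$

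\subsection{Proof of Corollary~\ref{horizons}}

Each $G$ in \eqref{three} satisfies \eqref{mult} for every $K$, which proves sufficiency. We prove necessity by induction on $h$. For $h=3$, apply Theorem~\ref{two} with $K=2$ and $M=3$. Case {\bf (b)} gives $G=1/(1-\phi z)$, and case {\bf (a)} gives $G=1+\psi_1z+\psi_2z^2$ with $\psi_1\psi_2=0$.

Let $h\ge4$ and suppose that $\Psi/G$ is a series in $z^{N'}$, where $N':=\lcm(1,\dots,h-1)\ge h$. Then $\Psi$ and $G$ have the same terms of degree less than $h$. Since $h$ belongs to both $\mathcal S(\Psi)$ and $\mathcal S(G)$, the quotient $\Psi/G$ is also a series in $z^h$, and hence in $z^N$.

For an ARMA$(p,q)$ model, $\Psi/G$ is rational of degree at most $\max\{p,q\}+2$, so it is constant when this number is less than $N$. The last statement follows by letting $h\to\infty$, since $G$ does not change along the induction. \quad$\blacksquare$

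\subsection{Proof of Theorem~\ref{exact}}

If {\bf (ii)} fails, then $\Psi=Q$ from Lemma~\ref{lacunary}{\bf (ii)} with $c=1$ contradicts {\bf (i)}.

Assume {\bf (ii)}, say $K_{j+1}\le N_j+C$ for all $j$. By Lemma~\ref{thin} we may suppose that $K_{j+1}\nmid N_j$. Let $\Psi$ be a formal series with all $K_j\in\mathcal S(\Psi)$ that is not a polynomial. Choose $m\ge C$ with $\psi_m\ne0$, and consider only indices $j$ with $N_j>m$.

By Theorem~\ref{two}, $N_j\in\mathcal S(\Psi)$. Since $K_{j+1}<2N_j$ and $K_{j+1}\nmid N_j$, neither of these two periods divides the other. In particular, $g_j:=\gcd(N_j,K_{j+1})\le N_j/2$. We apply Theorem~\ref{two} to this pair, whose least common multiple is $N_{j+1}\ge2N_j$.

In case {\bf (a)} we have $\psi_n=0$ for $N_j+m\le n<N_{j+1}$. Then $\psi_{N_j}\psi_m=\psi_{N_j+m}=0$, so $\psi_{N_j}=0$, and \eqref{mult} shows that $\psi_n=0$ on $[N_j,2N_j)$ as well. Consequently, for each $j$ one of the following holds:
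\begin{description}
\item[$(a_j)$] $\psi_n=0$ for $N_j\le n<N_{j+1}$;
\item[$(b_j)$] $\Psi\equiv G_j\pmod{z^{N_{j+1}}}$, where $G_j=E_j/(1-\phi_jz^{g_j})$, $\deg E_j<g_j$, and $\phi_j\ne0$.
\end{description}
Statement $(b_{j+1})$ implies that $\psi_n\ne0$ at $n=N_{j+1}-g_{j+1}$, which is a multiple of $g_{j+1}$ lying in $[N_j,N_{j+1})$. Hence $(a_j)$ implies $(a_{j+1})$. Since $\Psi$ is not a polynomial, no $(a_j)$ holds, and so every $(b_j)$ does.

The difference $G_j-G_{j+1}$ vanishes at the origin to order at least $N_{j+1}$, while its numerator has degree less than $g_j+g_{j+1}\le N_{j+1}$. Thus all the $G_j$ coincide, and $\Psi$ is equal to them. \quad$\blacksquare$

\subsection{Proof of Proposition~\ref{flow}}

For $W=(1-z^K)/(1-z)$, equation \eqref{fact} is equivalent to
\[
\frac{\Psi(z)}{1-z}=\frac{A(z^K)}{1-z^K}\,B(z),
\]
which proves the first statement. The coefficients of the left hand side are $S_n:=\psi_0+\dots+\psi_n$, so the condition reads $S_{jK+r}=S_{jK}S_r$. If $S_n$ has a nonzero limit, letting $j\to\infty$ gives $S_r=1$ for $0\le r<K$. Then $S_{jK+r}=S_{jK}$, that is, $\psi_n=0$ whenever $K\nmid n$. Conversely, a series in $z^K$ satisfies \eqref{fact} with $B=W$. \quad$\blacksquare$

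\begin{thebibliography}{BPP95}

\bibitem[AW72]{AW} T. Amemiya and R. Y. Wu. The effect of aggregation on prediction in the autoregressive model. {\it J. Amer. Statist. Assoc.}, 67, 1972.

\bibitem[BB92]{BB} J.-P. B\'ezivin and A. Boutabaa. Sur les \'equations fonctionnelles $p$-adiques aux $q$-diff\'erences. {\it Collect. Math.}, 43, 1992.

\bibitem[BLR93]{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. {\it J. Comput. System Sci.}, 47, 1993.

\bibitem[BPP95]{BPP} L. Brailovsky, D. V. Pasechnik, and C. E. Praeger. Subsets close to invariant subsets for group actions. {\it Proc. Amer. Math. Soc.}, 123, 1995.

\bibitem[dB56]{dB} N. G. de Bruijn. On number systems. {\it Nieuw Arch. Wisk. (3)}, 4, 1956.

\bibitem[DV02]{DV} L. Di Vizio. Arithmetic theory of $q$-difference equations: the $q$-analogue of Grothendieck--Katz's conjecture on $p$-curvatures. {\it Invent. Math.}, 150, 2002.

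\bibitem[FW65]{FW} N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. {\it Proc. Amer. Math. Soc.}, 16, 1965.

\bibitem[GO12]{GO12} L. Grigoryeva and J.-P. Ortega. Finite sample forecasting with estimated temporally aggregated linear processes. arXiv:1209.4188, 2012.

\bibitem[GO14]{GO14} L. Grigoryeva and J.-P. Ortega. Hybrid forecasting with estimated temporally aggregated linear processes. {\it J. Forecast.}, 33:577--595, 2014.

\bibitem[HW79]{HW} G. H. Hardy and E. M. Wright. {\it An Introduction to the Theory of Numbers}. Oxford University Press, fifth edition, 1979.

\bibitem[Koh82]{Kohn} R. Kohn. When is an aggregate of a time series efficiently forecast by its past? {\it J. Econometrics}, 18, 1982.

\bibitem[LS26]{LS} Q. Lee and S. Snudden. Bottom-up mixed-frequency data sampling (BUMIDAS). arXiv:2612.35378, 2026.

\bibitem[L\"ut86]{L86} H. L\"utkepohl. Forecasting temporally aggregated vector ARMA processes. {\it J. Forecast.}, 5, 1986.

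\bibitem[L\"ut87]{L87} H. L\"utkepohl. {\it Forecasting Aggregated Vector ARMA Processes}. Springer, 1987.

\bibitem[MM03]{MM} R. S. Mariano and Y. Murasawa. A new coincident index of business cycles based on monthly and quarterly series. {\it J. Appl. Econometrics}, 18, 2003.

\bibitem[NF24]{NF} L. Neubauer and P. Filzmoser. Rediscovering bottom-up: effective forecasting in temporal hierarchies. arXiv:2407.02367, 2024.

\bibitem[Tia72]{Tiao} G. C. Tiao. Asymptotic behaviour of temporal aggregates of time series. {\it Biometrika}, 59:525--531, 1972.

\bibitem[Uch99]{Uchida} Y. Uchida. On $p$ and $q$-additive functions. {\it Tokyo J. Math.}, 22, 1999.

\bibitem[VD25]{VN} Y. Voet and L. De Novellis. Identifying Kronecker product factorizations. arXiv:2510.25292, 2025.

\bibitem[WM57]{WM} N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. {\it Acta Math.}, 98, 1957.

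\end{thebibliography}
\end{document}
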